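\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bW}{\mathbf{W}}

\begin{document}
\title{A Short Inductive Converse for Memoryless Finite-State
Multiple Access Channels with Causal, Conditionally Independent
State Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the memoryless finite-state multiple access channel
(FS-MAC) with finite alphabets and an independent and identically
distributed state known to the receiver. The two encoders causally
observe noisy versions of the state, which are conditionally
independent given the state. \c{S}en, Como, Y\"uksel and Alajaji
bounded the capacity region of this channel from inside and outside,
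and showed that Shannon strategies attain its sum-rate capacity. We
give a short, self-contained proof of these results. The converse is
an induction on the block length: once each encoder's first
observation is appended to its message and the first state is fixed,
what remains is the same problem with one channel use fewer.
\end{abstract}

\section{Introduction and Literature Review}
An encoder with causal channel state information at the transmitter
(CSIT) may base each input on everything it has observed so far. For a
single user and an independent and identically distributed (i.i.d.)
state, Shannon \cite{Shannon} proved that the current observation is
all that matters. Capacity is attained by coding over maps from the
observation to the input, now called Shannon strategies. Caire and
Shamai \cite{Caire} showed that noisy CSIT and noisy state information
at the receiver (CSIR) fit into the same framework.

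For multiple access channels (MACs), past observations can enlarge the
capacity region \cite{LapSte}. Jafar \cite{Jafar} proved that they do
not raise the sum-rate capacity if the two encoders' observations are
independent. Como and Y\"uksel \cite{ComoYuksel} found the whole
region when the observations are deterministic functions of a state
that the receiver knows.

Our subject is the theorem of \c{S}en, Como, Y\"uksel and Alajaji
\cite{Sen11} (see also \cite{Sen13}). It gives the sum-rate capacity
when the receiver knows the i.i.d.\ state and the causal observations
are conditionally independent given that state. Their converse bounds
the sum rate by a weighted average over all state histories, and then
computes the joint law of the encoders' strategies given each history.
The simplest later treatment that we know of is by Miretti, Kobayashi,
Gesbert and de Kerret \cite[Proposition~1]{Miretti}, who also allow a
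common message, input costs and imperfect CSIR. As they describe it,
their approach identifies auxiliary random variables in a standard
chain of information inequalities. Their bound has three such
variables, two of them conditionally independent given the third.

The converse given here examines only the first channel use. We bound
the information that the receiver obtains about two independent
messages with \emph{arbitrary} distributions. This freedom lets an
observation be treated as part of a message, and the bound then
follows by induction. No state histories, history-dependent strategies
or time-sharing variable occur in the converse. The only product form
it needs is the single-letter assumption of the model itself.

Two ingredients are borrowed. Grouping a message with past
observations is familiar from converses for causal CSIT, such as those
of \cite{Jafar}. The insight that the receiver's state decouples the
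encoders is due to \cite{Sen11}. Our contribution is the induction
that replaces the multi-letter analysis. For completeness we also
prove the inner bound, by a standard form of the random-coding union
argument \cite{PPV}, \cite{LiuEffros}, for which we claim no novelty.

Section \ref{sec:main} gives the model, the two bounds and their
proofs. Section \ref{sec:conc} concludes.

As in \cite{Sen11}, capitals denote random variables and
$v_{[t]}:=(v_1,\dots,v_t)$. The index $l\in\{a,b\}$ labels the
encoders. We write $P^n$ for the $n$-fold product of a distribution or
channel $P$. Alphabets are finite and logarithms are to base two. From
information theory we use only elementary properties of mutual
information and Fano's inequality \cite[Chapter~2]{Cover}.

\section{Sum-Rate Capacity of the FS-MAC with Noisy CSIT and Complete
CSIR}\label{sec:main}
Encoder $l$ holds a message $W_l$ that is uniform on
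$\mathcal{W}_l=\{1,\dots,M_l\}$. The messages are independent, and
$\bW:=(W_a,W_b)$. At time $t$ the channel is in state $S_t$, and
encoder $l$ observes $S_t^l$ and sends $X_t^l$. The triples
$(S_t,S_t^a,S_t^b)$ are i.i.d.\ and independent of $\bW$, with law
\begin{equation}\label{eq:state}
\mu(s,s^a,s^b)=P_S(s)\,P_{S^a|S}(s^a|s)\,P_{S^b|S}(s^b|s).
\end{equation}
The output $Y_t$ is produced by a memoryless channel $K(y|x^a,x^b,s)$.
The receiver sees
\[
Z_t:=(Y_t,S_t).
\]

\begin{definition}
A code of length $n$ consists of causal encoding maps
\[
\phi_t^{(l)}:\mathcal{W}_l\times(\mathcal{S}^l)^t\to\mathcal{X}^l,
\qquad 1\le t\le n,\quad l\in\{a,b\},
\]
and a decoder
$\psi:(\mathcal{Y}\times\mathcal{S})^n\to
\mathcal{W}_a\times\mathcal{W}_b$.
\end{definition}

Under such a code, the messages, states, observations and outputs have
joint law
\begin{equation}\label{eq:law}
P_{W_a}(w_a)P_{W_b}(w_b)
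\prod_{t=1}^n\mu(s_t,s_t^a,s_t^b)\,K(y_t|x_t^a,x_t^b,s_t),
\end{equation}
where $x_t^l=\phi_t^{(l)}(w_l,s^l_{[t]})$. The error probability is
$P_e^{(n)}:=P(\psi(Z_{[n]})\ne\bW)$. We call a nonnegative pair
$(R_a,R_b)$ achievable if there are codes of every length $n$ with
$\log M_l\ge nR_l$ for both $l$ and $P_e^{(n)}\to0$. The closure of
the set of these pairs is the capacity region $\mathcal{C}_{FS}$. The
largest value of $R_a+R_b$ on it is the sum-rate capacity
$\mathcal{C}^{FS}_{\Sigma}$.

\begin{definition}
A Shannon strategy for encoder $l$ is a map
$\tau^l:\mathcal{S}^l\to\mathcal{X}^l$, and $\mathcal{T}^l$ is the set
of these maps. The channel from a pair of strategies to $z=(y,s)$ is
\begin{multline}\label{eq:V}
V(y,s|\tau^a,\tau^b)\\
:=\sum_{s^a,s^b}\mu(s,s^a,s^b)\,
K\big(y|\tau^a(s^a),\tau^b(s^b),s\big).
\end{multline}
\end{definition}

\begin{definition}[\cite{ComoYuksel}, \cite{Sen11}]
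A memoryless stationary team policy is a pair $\pi=(\pi_a,\pi_b)$ of
distributions on $\mathcal{T}^a$ and $\mathcal{T}^b$. Let
$T^a\sim\pi_a$ and $T^b\sim\pi_b$ be independent inputs to $V$, with
output $Z=(Y,S)$. The region $\mathcal{R}(\pi)$ consists of the
nonnegative pairs with
\begin{equation}\label{eq:region}
\begin{aligned}
R_a&<I_a(\pi):=I(T^a;Y|T^b,S),\\
R_b&<I_b(\pi):=I(T^b;Y|T^a,S),\\
R_a+R_b&<I_{ab}(\pi):=I(T^a,T^b;Y|S).
\end{aligned}
\end{equation}
\end{definition}

Summing (\ref{eq:V}) over $y$ shows that $S$ is independent of
$(T^a,T^b)$. The three quantities in (\ref{eq:region}) therefore equal
$I(T^a;Z|T^b)$, $I(T^b;Z|T^a)$ and $I(T^a,T^b;Z)$, respectively. Write
$\mathcal{C}_{IN}$ for the closed convex hull of
$\bigcup_\pi\mathcal{R}(\pi)$.

\begin{theorem}[Inner Bound \cite{Sen11}]\label{th:in}
For the channel (\ref{eq:state})--(\ref{eq:law}),
$\mathcal{C}_{IN}\subseteq\mathcal{C}_{FS}$. Moreover,
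$\mathcal{C}_{FS}$ contains every nonnegative pair that satisfies
(\ref{eq:region}) for some $\pi$ with $\le$ in place of $<$.
\end{theorem}

\begin{IEEEproof}
Take $\pi$ and $(R_a,R_b)$ as in the second assertion. Fix
$\theta\in(0,1)$ and put $M_l=\lceil2^{n\theta R_l}\rceil$.

\textbf{\textit{Codebook and Encoding.}}
Draw independent codewords $A_1,\dots,A_{M_a}\sim\pi_a^n$ and
$B_1,\dots,B_{M_b}\sim\pi_b^n$. At time $t$, each encoder applies the
$t$-th letter of its message's codeword to its current observation.
Given the codebook and $\bW=(i,j)$, the sequence $Z_{[n]}$ then has law
$V^n(\cdot|A_i,B_j)$.

\textbf{\textit{Decoding.}}
Choose $(i,j)$ to maximize $L_{ij}:=V^n(Z_{[n]}|A_i,B_j)$. We count
ties as errors.

\textbf{\textit{Error Analysis.}}
By symmetry, suppose that $\bW=(1,1)$. Then $L_{11}>0$ almost surely,
and an error forces $\sum_{(i,j)\ne(1,1)}L_{ij}/L_{11}\ge1$. The
unsent codewords are independent of $(A_1,B_1,Z_{[n]})$, so the
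conditional mean of this sum given that triple is
\begin{align*}
\Lambda_n={}&(M_a-1)\,P^n_{Z|T^b}(Z_{[n]}|B_1)/L_{11}\\
&+(M_b-1)\,P^n_{Z|T^a}(Z_{[n]}|A_1)/L_{11}\\
&+(M_a-1)(M_b-1)\,P^n_{Z}(Z_{[n]})/L_{11}.
\end{align*}
By Markov's inequality, the error probability averaged over codebooks
is at most $E[\min\{1,\Lambda_n\}]$.

Each ratio in $\Lambda_n$ is a product of $n$ i.i.d.\ factors. By the
law of large numbers, $\frac1n\log$ of the three ratios converges in
probability to $-I_a(\pi)$, $-I_b(\pi)$ and $-I_{ab}(\pi)$. The
coefficients are at most $2^{n\theta R}$, with $R=R_a$, $R_b$ and
$R_a+R_b$, respectively. If $R=0$, the coefficient vanishes. If $R>0$,
then $\theta R$ is strictly below the matching mutual information.
Hence $\Lambda_n\to0$ in probability, and
$E[\min\{1,\Lambda_n\}]\to0$. Choosing the best codebook for each $n$
shows that $(\theta R_a,\theta R_b)$ is achievable. Letting
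$\theta\to1$ gives $(R_a,R_b)\in\mathcal{C}_{FS}$.

Finally, concatenate two codes of lengths $\lfloor\lambda n\rfloor$
and $n-\lfloor\lambda n\rfloor$, where $0<\lambda<1$. Their error
probabilities at most add, and in the limit their rates are averaged
with weights $\lambda$ and $1-\lambda$. So the closed set
$\mathcal{C}_{FS}$ is convex, and it contains $\mathcal{C}_{IN}$.
\end{IEEEproof}

We turn to the converse, which is the main result of \cite{Sen11}. Set
\[
C:=\max_{\pi}I_{ab}(\pi),
\]
where the maximum exists by continuity and compactness. Let
$\mathcal{C}_{OUT}$ be the set of nonnegative pairs with
$R_a+R_b\le C$.

\begin{theorem}[Outer Bound \cite{Sen11}]\label{th:out}
For the channel (\ref{eq:state})--(\ref{eq:law}),
$\mathcal{C}_{FS}\subseteq\mathcal{C}_{OUT}$.
\end{theorem}

The proof rests on one lemma, in which the messages need not be
uniform.

\begin{lemma}\label{lem}
Let $P_{W_a}$ and $P_{W_b}$ be any distributions on any finite sets.
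For all causal encoding maps of length $n$, the law (\ref{eq:law})
satisfies
\[
I(\bW;Z_{[n]})\le nC.
\]
\end{lemma}

\begin{IEEEproof}
We use induction on $n$, the case $n=0$ being trivial. For $n\ge1$,
put
\[
W_l':=(W_l,S_1^l),\qquad Z':=(Z_2,\dots,Z_n),
\]
and $\bW':=(W_a',W_b')$. Then
\begin{align*}
I(\bW;Z_{[n]})
&=I(\bW;Z_1)+I(\bW;Z'|S_1,Y_1)\\
&\overset{(i)}{\le}C+I(\bW',Y_1;Z'|S_1)\\
&\overset{(ii)}{=}C+I(\bW';Z'|S_1)\\
&\overset{(iii)}{\le}C+(n-1)C,
\end{align*}
for the following reasons.

$(i)$ The strategies $T^l:=\phi_1^{(l)}(W_l,\cdot)$ are independent,
and given $\bW$ the law of $Z_1$ is $V(\cdot|T^a,T^b)$. Thus
$I(\bW;Z_1)=I(T^a,T^b;Z_1)\le C$. The bound on the second term is the
chain rule, as $\bW$ is a function of $\bW'$.

$(ii)$ The factors of (\ref{eq:law}) with $t\ge2$ involve the messages
and the time-one variables only through $\bW'$. Hence, given $\bW'$,
the variables at times $2,\dots,n$ are independent of $(S_1,Y_1)$.

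$(iii)$ Condition on $S_1=s$, where $P_S(s)>0$. By (\ref{eq:state}),
$W_a'$ and $W_b'$ are now independent, with laws
$P_{W_l}(w_l)P_{S^l|S}(s^l|s)$. For $t\ge2$, the input $X_t^l$ is a
function of $W_l'$ and $S_2^l,\dots,S_t^l$. So the conditional law of
$\bW'$ and the variables at times $2,\dots,n$ is again of the form
(\ref{eq:law}), with messages $W_a',W_b'$ and length $n-1$. The
induction hypothesis gives $I(\bW';Z'|S_1=s)\le(n-1)C$ for each such
$s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:out}]
For uniform messages $H(\bW)=\log(M_aM_b)$, and Fano's inequality
gives $H(\bW|Z_{[n]})\le1+P_e^{(n)}\log(M_aM_b)$. By Lemma \ref{lem},
every code therefore obeys
\[
(1-P_e^{(n)})\log(M_aM_b)\le nC+1.
\]
Dividing by $n$ and letting $n\to\infty$ gives $R_a+R_b\le C$ for
every achievable pair, and hence on all of $\mathcal{C}_{FS}$.
\end{IEEEproof}

Together, the two bounds determine the sum-rate capacity.

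\begin{corollary}[\cite{Sen11}]\label{cor}
For the channel (\ref{eq:state})--(\ref{eq:law}),
\[
\mathcal{C}^{FS}_{\Sigma}=\max_{\pi_a,\pi_b}I(T^a,T^b;Y|S).
\]
\end{corollary}

\begin{IEEEproof}
Theorem \ref{th:out} gives $\mathcal{C}^{FS}_{\Sigma}\le C$. For a
maximizing $\pi$, take $R_a=I(T^a;Z)$ and $R_b=I_b(\pi)$. Their sum is
$C$ by the chain rule. Since $T^a$ and $T^b$ are independent,
$R_a\le I(T^a;Z,T^b)=I_a(\pi)$. By Theorem \ref{th:in}, this pair lies
in $\mathcal{C}_{FS}$.
\end{IEEEproof}

\begin{remark}
The induction step removes $Y_1$ from the conditioning and keeps
$S_1$. Both choices protect the independence of the new messages.
Conditioning on $Y_1$ could couple $W_a$ with $W_b$, while dropping
$S_1$ could couple $S_1^a$ with $S_1^b$.
\end{remark}

\begin{remark}
A converse that expands $I(\bW;Z_{[n]})$ into $n$ terms has three
tasks. It builds strategies or auxiliary variables from the past at
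each time $t$. It removes the past outputs from the $t$-th term
\cite[Lemma~1]{Sen11}. It then shows that those variables are
independent given the whole history $S_{[t-1]}$
\cite[Lemma~2]{Sen11}. Unrolling our induction would produce the same
conditioning, but none of these multi-letter objects has to be defined
or analyzed. The past only changes the message sets and their
distributions, and Lemma \ref{lem} holds for all of these at once.
\end{remark}

\begin{remark}
The proofs are unchanged if $K$ in (\ref{eq:law}) and (\ref{eq:V})
also depends on the current observations $(s^a,s^b)$. This covers two
other known sum-rate formulas. First, let $S$ be the receiver's noisy
observation of a hidden i.i.d.\ state, and average the hidden state
into $K$. Provided (\ref{eq:state}) holds for this $S$, Corollary
\ref{cor} gives the result for imperfect CSIR of \cite{Sen13},
\cite{Miretti}, without a common message or costs. Second, take $S$
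constant and include the receiver's side information in $Y$. This
gives the result of \cite{Jafar} for independent observations.
\end{remark}

\section{Conclusion and Remarks}\label{sec:conc}
We have reproved the inner bound, the outer bound and the sum-rate
formula of \cite{Sen11} under the original assumptions: finite
alphabets, an i.i.d.\ state known to the receiver, and causal
observations that are conditionally independent given the state. The
converse comes down to two facts. The first channel use conveys at
most $C$ bits about a pair of independent messages. Given the first
state, the encoders then hold another pair of independent messages.
Like \cite{Sen11}, this determines the largest sum rate and does not
characterize the full capacity region.

\end{document}
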